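# Sharp Limits of General Convex Loss Functions for Balanced Non-Linear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured signal $x_0\in\mathbb R^n$ can be estimated from non-linear Gaussian observations $y_i=f(\langle a_i,x_0\rangle)$ by minimizing a convex loss over a convex set. The mean width guarantees for this method are void for *every* loss if $f$ is *balanced*, that is, $\mathbb E[g\mid f(g)]=0$ for $g\sim\mathcal N(0,1)$. We study what the method can achieve in this case. For every balanced $f$, every convex loss and every closed convex signal set, finding the direction of $\pm x_0$ with accuracy $t\in[0,1]$ requires
$$m\gtrsim\min\Big\{\frac{n^{5/4}}{t^{1/2}(\log n)^{1/4}},\ \frac{n^{3/2}}{(\log n)^{1/2}}\Big\}$$
observations, even for signals with only $O(\log^2 n)$ non-zero entries. For noiseless real phase retrieval, explicit losses depending on $m,n,t$ attain this bound, logarithms included. For general balanced $f$ and $n^{-1/2}\lesssim t\le1$, we bound the sample size from both sides by one small ball function, evaluated at arguments that differ by a factor of order $\log^2(m+n)$. At fixed accuracy, every sample exponent in $[5/4,\infty)$ occurs.

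## 1. Introduction

### 1.1 Motivation

Plan and Vershynin [14] showed that the generalized Lasso recovers structured signals from non-linear observations. Genzel [10] extended their result to the estimator
$$\min_{x\in\mathbb R^n}\ \tfrac1m\sum_{i=1}^m\mathcal L(\langle a_i,x\rangle,y_i)\quad\text{subject to }x\in K,\tag{$P_{\mathcal L,K}$}$$
where $K$ is convex and $\mathcal L$ is convex in its first variable. Under regularity and curvature assumptions, the minimizers are close to $\mu x_0\in K$ once $m$ is large compared with the effective dimension of $K$. For $s$-sparse signals, this dimension is of order $s\log(2n/s)$. The scalar $\mu$ solves
$$\mathbb E[\mathcal L'(\mu g,f(g))\,g]=0,\qquad g\sim\mathcal N(0,1).\tag{1.1}$$

Such a guarantee identifies $x_0$ only if $\mu\ne0$. When the square loss gives $\mu=0$, another loss may do better, and [10, Sec. 4] asks for the best loss for a given observation rule. For some rules, however, $\mu=0$ solves (1.1) for all losses. This does not decide the matter, since a minimizer near the origin may still point in the right direction.

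> *If $\mu=0$ for every loss, can some choice of $\mathcal L$ and $K$ still recover the direction of $x_0$? How many observations does the best choice need?*

### 1.2 Observation Model and Balanced Non-Linearities

We make two assumptions throughout.

**(M1)** The observations are $y_i=f(\langle a_i,x_0\rangle)$, $i\in[m]$, where $x_0\in S^{n-1}$ and the $a_i\sim\mathcal N(0,I_n)$ are independent. The function $f$ may be random, with an independent copy for each observation. We write $\mathbf y=(y_1,\dots,y_m)$, and $A$ for the matrix with rows $a_i$.

**(M2)** The function $f$ is *balanced*: $\mathbb E[g\mid y]=0$, where $g\sim\mathcal N(0,1)$ and $y=f(g)$.

Under (M2), $\mu=0$ solves (1.1) whenever the expectation exists. If (M2) fails, some loss has $\mu>0$ (Subsection 3.1). Every even $f$ is balanced. The main example is *phase retrieval*, $f(v)=|v|$.

### 1.3 Convex Estimators

Our lower bounds hold for a larger class than $(P_{\mathcal L,K})$.

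**Definition 1.1.** A *convex estimator* is a program
$$\min_{x\in\mathbb R^n}F_{\mathbf y}(Ax,x),$$
where $F_{\mathbf y}\colon\mathbb R^m\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and depends on the data only through $\mathbf y$, measurably. Put $P^\perp=I_n-x_0x_0^{\mathsf T}$ and
$$\operatorname{err}(x):=\|P^\perp x\|_2\,/\,|\langle x,x_0\rangle|,$$
with $\operatorname{err}(x)=\infty$ if the denominator vanishes. The estimator *achieves accuracy $t$* if it attains a finite minimum and every minimizer $\hat x$ satisfies $\operatorname{err}(\hat x)\le t$.

The error is the tangent of the angle to the line $\mathbb Rx_0$, so sign and scale are ignored. The class contains $(P_{\mathcal L,K})$ for closed $K$. It also allows convex regularizers, hard constraints on $Ax$, non-separable losses, and any tuning based on $f,m,n$ and $\mathbf y$. It does not contain lifted programs or programs built from a spectral estimate.

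### 1.4 A First Glimpse of the Limits

Let $\Sigma_s$ be the set of vectors in $\{0,\pm s^{-1/2}\}^n$ with exactly $s$ non-zero entries. Put $\xi:=\sqrt{\log(n)/n}$ and
$$m_*(t):=\frac{n}{\max\{\sqrt{t\xi},\,\xi\}}=\min\Big\{\frac{n^{5/4}}{t^{1/2}(\log n)^{1/4}},\ \frac{n^{3/2}}{(\log n)^{1/2}}\Big\}.$$

**Theorem 1.2.** *For every $p\in(0,1)$ there is $C>0$ such that the following holds whenever $C\log^2n\le s\le n$ and $t\in[0,1]$.*

1. *Let $f$ be balanced and let $x_0$ be uniform on $\Sigma_s$. If $m\le m_*(t)/C$, then every convex estimator achieves accuracy $t$ with probability at most $p$.*
2. *Let $f(v)=|v|$ and $m\ge Cm_*(t)$. There is a finite convex loss, depending on $m,n,t,p$, such that for each $x_0\in S^{n-1}$ the program $(P_{\mathcal L,K})$ with $K=B_2^n$ achieves accuracy $t$ with probability at least $1-p$. For $t=0$, its unique minimizer is $x_0$ or $-x_0$ with this probability.*

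> *Convex losses can recover signals with $\mu=0$. Up to logarithms, they need $n^{5/4}$ observations for a rough estimate and $n^{3/2}$ for an exact one, even if the effective dimension is polylogarithmic.*

### 1.5 Contributions and Related Work

Our main contribution is a lower bound that holds simultaneously for all convex losses and all closed convex signal sets, together with losses that attain it.

Thrampoulidis and Rawat [19] point out that the Lasso fails for even $f$ and that its known extensions assume $\mu\ne0$. They avoid the problem by lifting to matrices. In the language of Damian et al. [8], (M2) says that the generative exponent is at least two.

The closest results without lifting concern PhaseMax, due to Bahmani and Romberg [1] and Goldstein and Studer [11]. This program maximizes the inner product with an *anchor* subject to $|\langle a_i,x\rangle|\le y_i$. With a spectral anchor, it needs $O(n)$ observations. With a random anchor, it falls under Definition 1.1, and [11, Thm. 3] gives exact recovery from $O(n^{3/2})$ observations. Theorem 1.2 improves this by a factor $\sqrt{\log n}$, lowers the exponent to $5/4$ at fixed accuracy, and shows that no convex estimator does better.

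Dhifallah, Thrampoulidis and Lu [9] compute the exact error of PhaseMax when $m/n$ and the anchor correlation are fixed. A formal extrapolation of their formulas to correlation $n^{-1/2}$ agrees with our exponents, for that one program.

Lower bounds for whole classes of convex methods are known in linear regression. Celentano and Montanari [4] treat least squares with symmetric convex penalties for $m\asymp n$. Compton and Schramm [7, Sec. 4.3] treat exact recovery by unconstrained residual losses in a planted model. For phase retrieval, Celentano, Montanari and Wu [5] bound first order methods with a fixed number of steps and $m\asymp n$. We know of no published superlinear lower bound for all convex losses in our model.

Several ingredients are borrowed. Applying Gordon's inequality [12] to both a convex program and its dual follows Stojnic [17] and Thrampoulidis, Oymak and Hassibi [18]. Lemma 5.2(1) is the usual second moment bound of sparse detection, as in [2]. Our losses use the weakest measurements, as does the null vector method [6], and (2.5) is a penalized form of PhaseMax.

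### 1.6 Outline and Notation

Section 2 states the general bounds, Section 3 gives examples, and Section 4 lists open questions. The main proofs are in Section 5.

We assume $n\ge2$ and put $\Lambda:=\log(m+n)\ge1$. The Euclidean norm is $\|\cdot\|$, its unit ball is $B_2^n$, and $\chi_Y$ is the indicator of a set $Y$. A random signal is always independent of $A$ and $f$. The constants in our theorems, and those hidden by $\lesssim$ in their proofs, depend only on $p$. In particular, $f$ may depend on $n$.

## 2. Main Results

### 2.1 A Model Parameter for Balanced Observations

Under (M2), the useful observations turn out to be those which reveal that $\langle a_i,x_0\rangle$ is very small.

**Definition 2.1.** For $t>0$, the *conditional spread* and its *small ball function* are
$$\omega_t(y):=\mathbb E\big[\min\{g^2/t,\,|g|\}\,\big|\,y\big],\qquad Q_t(\delta):=\mathbb P[\omega_t(y)\le\delta].$$

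Clearly,
$$\omega_t/\lambda\le\omega_{\lambda t}\le\omega_t\qquad(\lambda\ge1).\tag{2.1}$$
By the conditional Markov inequality, every $f$ satisfies
$$Q_t(\delta)\le2\,\mathbb P\big[\min\{g^2/t,|g|\}\le2\delta\big]\le4(\sqrt{t\delta}+\delta).\tag{2.2}$$
For $t,\delta\le1$, phase retrieval attains (2.2) up to a constant.

### 2.2 A Lower Bound for All Convex Estimators

**Theorem 2.2.** *For every $p\in(0,1)$ there is $C>0$ with the following property. Let $f$ be balanced, $C\Lambda^2\le s\le n$ and $0<t\le\sqrt\Lambda$. Suppose that*
$$m\cdot\mathbb E\exp\Big(-\Big(\frac{\omega_t(y)}{C\sqrt{\Lambda/n}}\Big)^{2/3}\Big)\le\frac nC.\tag{2.3}$$
*If $x_0$ is uniform on $\Sigma_s$, then every convex estimator achieves accuracy $t$ with probability at most $p$.*

**Remark 2.3.** Randomized choices of $F_{\mathbf y}$ are covered by conditioning. The theorem also holds for $x_0$ uniform on $S^{n-1}$, provided $n\ge C\Lambda^2$. Indeed, this law is a mixture of rotations of the uniform law on $\Sigma_n$, and the class of convex estimators is rotation invariant. ◊

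### 2.3 Loss Functions That Attain the Bound

We use two disjoint sets $Y_0,Y_1$ of output values. Observations in $Y_0$ supply curvature, and those in $Y_1$ supply a linear term. Let $H$ be the Huber function, equal to $v^2/2$ for $|v|\le1$ and to $|v|-\frac12$ otherwise.

**Theorem 2.4.** *For every $p\in(0,1)$ there are $c>0$ and $C'\ge1$ with the following property. Let $f$ be balanced, let $Y_0,Y_1$ be disjoint, and put $\pi_j=\mathbb P[y\in Y_j]$. Assume that $m\pi_0\ge C'n$, that $m\pi_1\ge C'$, and that for some $M>0$,*
$$\mathbb E[g^2\mid y\in Y_1]\le8M^2,\qquad\sup_{a\in\mathbb R}\mathbb P\big[g\in[a,a+M]\,\big|\,y\in Y_1\big]\le\tfrac12.$$
*Set $\beta=c\,m\pi_0/\sqrt{nm\pi_1}$ and $K=B_2^n$. For each $x_0\in S^{n-1}$, each of the following holds with probability at least $1-p$.*

1. *If $M/\sqrt n\le t\le1$ and $\omega_t\le M/(C'\sqrt n)$ on $Y_0$, then $(P_{\mathcal L,K})$ achieves accuracy $16t$ for*
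$$\mathcal L(v,y)=\chi_{Y_0}(y)\,H(4v/t)-\beta\,\chi_{Y_1}(y)\,4v/t.\tag{2.4}$$
2. *If $f(v)=|v|$ and $Y_0=[0,M/(C'\sqrt n)]$, then the unique minimizer of $(P_{\mathcal L,K})$ is $x_0$ or $-x_0$ for*
$$\mathcal L(v,y)=\chi_{Y_0}(y)\,(|v|-y)_+-\beta\,\chi_{Y_1}(y)\,v.\tag{2.5}$$

These losses are convex in $v$, but they do not satisfy the regularity assumptions of [10].

The exponent $5/4$ has a simple heuristic explanation. In phase retrieval, the $O(n)$ smallest observations have size $n/m$. The curvature they produce along $x_0$ is $(n/m)^2$ times that in other directions. The linear term has correlation $M/\sqrt n$ with $x_0$, and minimization amplifies this by $(m/n)^2$. Since $M$ can be of order $\sqrt{\log n}$, the signal dominates once $m^2\gtrsim n^{5/2}/\sqrt{\log n}$.

### 2.4 Two-Sided Bounds for Every Balanced Non-Linearity

**Corollary 2.5.** *For every $p\in(0,1)$ there is $C>0$ such that the following holds for all balanced $f$ and $C/\sqrt n\le t\le1$.*

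1. *If $m\,Q_t\big(1/(C\sqrt n)\big)\ge Cn$, then there is a finite convex loss such that, for each $x_0\in S^{n-1}$, the program $(P_{\mathcal L,B_2^n})$ achieves accuracy $t$ with probability at least $1-p$.*
2. *If $m\,Q_t\big(C\Lambda^2/\sqrt n\big)\le n/C$ and $x_0$ is uniform on $\Sigma_s$ with $C\Lambda^2\le s\le n$, then every convex estimator achieves accuracy $t$ with probability at most $p$.*

*Proof.* (1) Take $Y_0=\{\omega_t\le1/(C\sqrt n)\}$, let $Y_1$ be its complement, and put $M=\frac12$. By (2.2), $\pi_1\ge\frac12$ for large $C$. Given $y\in Y_1$, the density of $g$ is therefore at most twice the Gaussian density, which verifies both conditions on $M$. By (2.1), Theorem 2.4(1) applies with $t/16$ in place of $t$.

(2) Let $C_1$ be the constant of Theorem 2.2. The expectation in (2.3) is at most $Q_t(C_1\Lambda^2/\sqrt n)+e^{-\Lambda}$. Since $me^{-\Lambda}\le1$ and $n\ge C$, condition (2.3) holds when $C\ge2C_1$. ∎

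## 3. Consequences and Examples

### 3.1 A Gap for Sparse Signals

Suppose that $f$ is not balanced, and put $T(y)=\operatorname{sign}\mathbb E[g\mid y]$. The loss $\frac12(v-T(y))^2$ has $\mu=\mathbb E\,|\mathbb E[g\mid y]|>0$. Apply [10, Thm. 1.3] to the observations $T(y_i)$, with $K=\mu(\sqrt sB_1^n\cap B_2^n)$. This gives any fixed accuracy $t>0$ from $O(s\log(2n/s))$ observations, with a constant depending on $f$ and $t$.

Now fix any $f$ and $t\in(0,1]$, and take $s=\lceil\log^3n\rceil$. Together with Theorem 1.2, we obtain a dichotomy.

> *The best convex estimator needs either $O(\log^4n)$ observations or at least of order $n^{5/4}/(\log n)^{1/4}$. No fixed non-linearity lies in between.*

The obstruction belongs to the estimator class. For $f(v)=|v|$, the lifted program of [19] recovers the same signals from polylogarithmically many observations.

### 3.2 Examples of Balanced Models

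Fix $t\in(0,1]$ and let $\log^3n\le s\le n$. Constants in this subsection may depend on $t$ and on $\nu$ below. By Corollary 2.5 and (2.1), if $Q_1(\delta)=\delta^{q+o(1)}$ as $\delta\to0$, then the optimal sample size is
$$m=n^{1+q/2+o(1)}.$$

**Example 3.1.**

(1) *Bounded noise.* Let $f(v)=|v|+z$, where $\mathbb P[z\le a]=a^\nu$ on $[0,1]$ and $\nu>0$. Given $y$, the density of $|g|$ is proportional to $e^{-a^2/2}(y-a)^{\nu-1}$ on $[(y-1)_+,y]$. Hence $\omega_1(y)\asymp y^2$ for $y\le2$, and $\omega_1(y)\ge1$ for $y>2$. Since $\mathbb P[y\le a]\asymp a^{1+\nu}$ for $a\le1$, we get $q=(1+\nu)/2$ and
$$m=n^{(5+\nu)/4+o(1)}.$$
Uniform noise gives the exponent $3/2$. With the noiseless case, every exponent in $[5/4,\infty)$ occurs.

(2) *Random outliers.* Replace each observation $|g|$, with probability $\varepsilon$, by an independent copy. Then
$$\omega_1(y)=(1-\varepsilon)\min\{y^2,y\}+\varepsilon\,\mathbb E\min\{g^2,|g|\}.$$
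If $\varepsilon\le c/\sqrt n$ with $c$ small, then $O(n^{5/4})$ observations suffice. If $m$ is polynomial in $n$ and $\varepsilon\ge C\Lambda^2/\sqrt n$, the small ball probability in Corollary 2.5(2) is zero, and every convex estimator fails for large $n$. The tolerable fraction of outliers is thus $n^{-1/2}$, up to logarithms. ◊

## 4. Conclusion and Outlook

The condition $\mu\ne0$ in [10] can be removed by a suitable loss, but for balanced observations the effective dimension no longer controls the sample size. Its place is taken by the ambient dimension and the function $Q_t$. Some questions remain open.

- *Logarithms.* The bounds match up to constants for phase retrieval. For general $f$, the two arguments of $Q_t$ in Corollary 2.5 differ by a factor of order $\Lambda^2$.
- *Other ranges.* We do not treat sparsity below $C\log^2n$. For general $f$, we have no matching upper bound below accuracy $n^{-1/2}$.
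- *Other measurements.* The lower bound uses Gordon's inequality and is restricted to real Gaussian vectors.

## 5. Proofs of the Main Results

### 5.1 Proof of Theorem 1.2

The hypothesis $n\ge C\log^2n$ allows us to assume that $n$ is large.

(1) Replacing $t$ by $\max\{t,\xi\}$ does not change $m_*(t)$, so we may assume $t\ge\xi$. Since $m\le n^{3/2}$, we have $\Lambda\asymp\log n$. With $C_1$ the constant of Theorem 2.2, the expectation in (2.3) equals
$$\int_0^\infty e^{-a}\,Q_t\big(C_1a^{3/2}\sqrt{\Lambda/n}\big)\,da\ \lesssim\ \sqrt{t\xi}+\xi\ \le\ \frac{2n}{m_*(t)},$$
by (2.2). Thus (2.3) holds if $C$ is large.

(2) Take $M=\sqrt{\log n}$ and $Y_1=[M,\infty)$. Then $\mathbb E[g^2\mid y\in Y_1]\le M^2+2$, and an interval of length $M$ meets at most one half of $\{|g|\ge M\}$. Moreover, $m\pi_1\gtrsim\sqrt{n/\log n}$, which is large.

If $t\le16\xi$, apply Theorem 2.4(2). Otherwise, apply Theorem 2.4(1) with $t'=t/16$ and $Y_0=[0,\sqrt{t'\xi/C'}]$, using $\omega_{t'}(y)\le y^2/t'$. In both cases $\pi_0\gtrsim n/m_*(t)$, so $m\pi_0\ge C'n$ for large $C$. ∎

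### 5.2 Proof of Theorem 2.2

We turn a successful estimator into a convex cone. With constant probability, the graph of $A$ meets this cone near the signal. Also with constant probability, a hyperplane through the graph supports the cone. After Gordon's inequality, these two facts give incompatible bounds for the mean of one convex functional.

For centered random variables, write $W\preceq U$ if $\mathbb E\Phi(W)\le\mathbb E\Phi(U)$ for all convex $\Phi$. We use these standard facts about the *convex order* [16, Ch. 3]:

- **(C1)** A centered variable with values in $[a,b]$ is dominated by the centered variable with values in $\{a,b\}$.
- **(C2)** Every conditional expectation of $U$ is dominated by $U$.
- **(C3)** The order is preserved by adding an independent summand. It extends, one coordinate at a time, to convex functions of vectors with independent coordinates.
- **(C4)** $W\preceq U$ if and only if $\mathbb E(W-a)_+\le\mathbb E(U-a)_+$ for all $a$.

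We also use the tail bound
$$\mathbb E[g^2\,1_{|g|>T}]\le e^{-T^2/4}\,\mathbb E[g^2e^{g^2/4}]\le3e^{-T^2/4}.\tag{5.1}$$

The following four lemmas are proved at the end of the subsection.

**Lemma 5.1** (Gordon). *Let $G\in\mathbb R^{l\times k}$, $\mathbf g\in\mathbb R^l$ and $\mathbf g'\in\mathbb R^k$ have independent standard Gaussian entries. For every closed $\mathcal T\subset\mathbb R^k\times\mathbb R^l$,*
$$\mathbb P[\exists(h,b)\in\mathcal T:\ Gh=b]\le2\,\mathbb P\big[\exists(h,b)\in\mathcal T:\ \big\|b-\|h\|\mathbf g\big\|\le\langle\mathbf g',h\rangle\big].$$

Fix $s$ disjoint blocks in $[n]$, each of size $\ell=\lfloor n/s\rfloor$, and put $N=s\ell\ge n/2$. Under the *block prior*, $x_0$ has one entry $\pm s^{-1/2}$ in each block, with independent uniform positions and signs. For every unit vector $w$,
$$\mathbb E\langle x_0,w\rangle^2\le2/n.\tag{5.2}$$

**Lemma 5.2.** *Let $x_0$ follow the block prior, let $\gamma\ge3\sqrt\Lambda$, and assume $s\ge\gamma^4$. Under $\mathbb P_\gamma$, let $\mathbf g'\sim\mathcal N(\gamma x_0,I_n)$ given $x_0$.*

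1. *The density of $\mathbf g'$ with respect to $\mathcal N(0,I_n)$ has second moment at most $e$.*
2. *With $\mathbb P_\gamma$-probability at least $1-4/n$, we have $\mathbb E_\gamma[\langle x_0,w\rangle^2\mid\mathbf g']\le169\gamma^2/n$ for all unit vectors $w$.*

**Lemma 5.3.** *Let $X$ be a random continuous convex function on $[0,R]$ with continuous mean and $\operatorname{Var}X(r)\le\sigma^2$ for all $r$. For $a>0$,*
$$\mathbb P\big[\min_rX(r)<\min_r\mathbb EX(r)-5a\big]\le4\sigma^2/a^2.$$

**Lemma 5.4.** *Let $U$ be centered and independent of $g\sim\mathcal N(0,1)$. Let $R,\zeta>0$, $r\in[0,R]$ and $\omega=\mathbb E\min\{U^2/R,|U|\}$. There is a function $\psi$ such that, for a numerical constant $C_0$,*
$$(r+\zeta)g-\psi(g)\preceq U+rg,\qquad\mathbb E\psi(g)^2\le C_0\zeta^2\exp\big(-(\omega/(C_0\zeta))^{2/3}\big).$$

*Proof of Theorem 2.2.* After renaming $p$, suppose that some convex estimator succeeds with probability greater than $2p$. Set
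$$R=2t,\qquad\gamma=\kappa\sqrt\Lambda,\qquad\zeta=\frac{74\gamma}{\sqrt{pn}},\qquad\epsilon=\frac{16}{\sqrt{pn}}.$$
We choose $\kappa\ge3$ large in terms of $p$, and then $C$ large in terms of $p$ and $\kappa$. Since $n\ge s\ge C\Lambda^2$, we may assume
$$s\ge\gamma^4,\qquad\zeta\le1,\qquad\max\{4/n,\epsilon^2\}\le p/64,\qquad18\Lambda\epsilon^2\le n^{-1/2}.$$
The constants $C_2,C_3$ below, and those in $\lesssim$, do not depend on $\kappa$ or $C$.

**(1) Conditioning.** The uniform law on $\Sigma_s$ is the mixture of block priors over uniformly random blocks. Write
$$A=ux_0^{\mathsf T}+GP^\perp,\qquad u=Ax_0,$$
where $G$ is standard Gaussian and $(u,\mathbf y)$, $x_0$, $G$ are independent. Given $\mathbf y$, the $u_i$ are independent and, by (M2), centered. The same holds for
$$\bar u_i:=u_i1_{|u_i|\le2\sqrt\Lambda}-\mathbb E\big[u_i1_{|u_i|\le2\sqrt\Lambda}\,\big|\,y_i\big].$$
We have $|\bar u_i|\le4\sqrt\Lambda$, and (M2) and (5.1) give $\mathbb E\|u-\bar u\|^2\le3me^{-\Lambda}\le3$. By Markov's inequality and (2.3), with probability at least $1-p$,
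$$\mathbb E\big[\|u-\bar u\|^2\,\big|\,\mathbf y\big]\le\frac6p,\qquad\sum_{i=1}^m\exp\Big(-\Big(\frac{\omega_t(y_i)}{C\sqrt{\Lambda/n}}\Big)^{2/3}\Big)\le\frac{2n}{pC}.\tag{5.3}$$
We can therefore fix the blocks and $\mathbf y$ so that (5.3) holds and the conditional success probability exceeds $p$. All further probabilities are conditional on this choice, and $F=F_{\mathbf y}$ is deterministic.

**(2) Regularization.** Restrict $F$ to a closed ball in $\mathbb R^{m+n}$. Each successful outcome stays successful for all large radii, so we can fix a radius for which the success probability still exceeds $p$. Now $F$ is bounded below and has bounded domain. The functions
$$F_k(w):=\min_{w'}\big\{F(w')+k\|w-w'\|^2\big\}+\|w\|^2/k$$
are finite, differentiable and strongly convex.

Fix a successful outcome. Let $w_*$ and $w_k$ minimize $F$ and $F_k$ on the graph $\{(Ax,x)\}$, and let $w_k'$ be the inner minimizer at $w_k$. Then
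$$F(w_k')+k\|w_k-w_k'\|^2\le F(w_*)+\|w_*\|^2/k.$$
So $w_k-w_k'\to0$, the sequence $(w_k)$ is bounded, and by lower semicontinuity its cluster points minimize $F$ on the graph. As $\{\operatorname{err}<R\}$ is open, the $x$-part of $w_k$ lies in this set for all large $k$. By Fatou's lemma, some $F_k$ achieves accuracy $R$ with probability greater than $p$.

Rename this function $F$, and let $\hat w=(A\hat x,\hat x)$ be its minimizer on the graph. Replacing $F(w)$ by $F(-w)$ if necessary, the event
$$\mathcal S=\{\operatorname{err}(\hat x)\le R,\ \langle\hat x,x_0\rangle>0\}$$
has probability at least $p/2$.

**(3) The cone.** Let $\tau$ be a median of $F(\hat w)$ given $\mathcal S$. Let $\mathcal C$ be the closed convex cone generated by $\{F\le\tau\}$, with polar cone $\mathcal C^\circ$. On $\mathcal S\cap\{F(\hat w)\le\tau\}$, divide $\hat w$ by $\langle\hat x,x_0\rangle$. This gives
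$$\mathbb P\big[\exists h\perp x_0:\ \|h\|\le R,\ (u+Gh,\,x_0+h)\in\mathcal C\big]\ge p/4.\tag{5.4}$$

On $\mathcal S\cap\{F(\hat w)\ge\tau\}$, put $(z,q)=\nabla F(\hat w)$. Optimality gives $q=-A^{\mathsf T}z$, hence $\langle\nabla F(\hat w),\hat w\rangle=0$. By convexity, $\langle\nabla F(\hat w),w\rangle\le0$ whenever $F(w)\le\tau$. Thus $(z,q)\in\mathcal C^\circ$.

If $z=0$, then $\hat w$ is the global minimizer $(v^*,x^*)$ of $F$, so $x^*\ne0$ and $Ax^*=v^*$. The last equation has probability zero given $x_0\notin\mathbb Rx^*$, and $\mathbb P[x_0\in\mathbb Rx^*]\le2/n$ by (5.2). Therefore,
$$\mathbb P\big[\exists(z,q)\in\mathcal C^\circ:\ \|z\|=1,\ q=-A^{\mathsf T}z\big]\ge p/8.\tag{5.5}$$

For $\rho>0$, $b\in\mathbb R^m$ and $b'\in\mathbb R^n$, define
$$\Gamma_\rho(b,b'):=\min\big\{\|v-b\|-\langle b',x\rangle:\ (v,x)\in\mathcal C,\ \|x\|\le\rho\big\}.$$
This function is jointly convex in $(\rho,b)$, $1$-Lipschitz in $b$ and $\rho$-Lipschitz in $b'$. It satisfies $\Gamma_\rho(\rho b,b')=\rho\,\Gamma_1(b,b')$.

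Let $\mathbf g\in\mathbb R^m$ and $\mathbf g'\in\mathbb R^n$ be standard Gaussian vectors, independent of each other and of everything else. We claim that
$$\operatorname{Var}\Gamma_\rho(\lambda u+r\mathbf g,\mathbf g')\lesssim\lambda^2\Lambda+r^2+\rho^2.\tag{5.6}$$
By (5.3), we may replace $u$ by $\bar u$. Given $\bar u$, the Gaussian Poincaré inequality bounds the variance by $r^2+\rho^2$. The conditional mean is a convex $|\lambda|$-Lipschitz function of $\bar u$. A convex $1$-Lipschitz function of independent variables in an interval of length $B$ has variance at most $B^2$ [3, Thm. 3.17]. This proves (5.6).

Finally, put $\phi(a):=\mathbb E\,\Gamma_1(a\mathbf g,\mathbf g')$. It is convex and even, hence non-decreasing for $a\ge0$.

**(4) A lower bound from (5.5).** The equation $q=-A^{\mathsf T}z$ means that $\langle q,x_0\rangle=-\langle u,z\rangle$ and $P^\perp q=-P^\perp G^{\mathsf T}z$. Given $(u,x_0)$, apply Lemma 5.1 to the Gaussian map $-P^\perp G^{\mathsf T}\colon\mathbb R^m\to x_0^\perp$. With probability at least $p/16$, there is $(z,q)\in\mathcal C^\circ$ with
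$$\|z\|=1,\qquad\langle q,x_0\rangle=-\langle u,z\rangle,\qquad\|P^\perp(q-\mathbf g')\|\le\langle\mathbf g,z\rangle.\tag{5.7}$$

Let $(v_\pm,x_\pm)$ be the minimizers of least norm in $\Gamma_1(\mathbf g\pm\epsilon u,\mathbf g')$. They are independent of $x_0$. By (5.2) and Chebyshev's inequality, the bounds
$$|\langle x_\pm,x_0\rangle|\le\epsilon,\qquad|\langle\mathbf g',x_0\rangle|\le1/\epsilon\tag{5.8}$$
fail with probability at most $4/(n\epsilon^2)+\epsilon^2\le p/32$.

Suppose that (5.7) and (5.8) hold. Choose the sign with $\pm\langle u,z\rangle\ge0$, and write $b=\mathbf g\pm\epsilon u$ and $(v,x)=(v_\pm,x_\pm)$. Then
$$\begin{aligned}\langle z,v\rangle&\ge\langle\mathbf g,z\rangle+\epsilon|\langle u,z\rangle|-\|v-b\|,\\ \langle q,x\rangle&=\langle\mathbf g',x\rangle+\langle P^\perp(q-\mathbf g'),x\rangle+\langle q-\mathbf g',x_0\rangle\langle x_0,x\rangle\\&\ge\langle\mathbf g',x\rangle-\langle\mathbf g,z\rangle-\epsilon|\langle u,z\rangle|-1.\end{aligned}$$
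Since $\langle z,v\rangle+\langle q,x\rangle\le0$, it follows that $\Gamma_1(b,\mathbf g')\ge-1$. For one fixed sign, this has probability at least $p/64$. By (5.6) and (5.3), there is a constant $C_2>0$ such that, for that sign,
$$\mathbb E\,\Gamma_1(\mathbf g\pm\epsilon\bar u,\mathbf g')\ge-C_2.$$

By (C1) and (C2), $\pm\bar u_i\preceq\mathbb E[6\sqrt\Lambda\,g\mid\operatorname{sign}g]\preceq6\sqrt\Lambda\,g$. So (C3) gives $\phi(\sqrt{1+36\Lambda\epsilon^2})\ge-C_2$, and therefore
$$\phi(1+n^{-1/2})\ge-C_2.\tag{5.9}$$

**(5) An upper bound from (5.4).** Given $(u,x_0)$, apply Lemma 5.1 to $G\colon x_0^\perp\to\mathbb R^m$. With probability at least $p/8$, there are $v$ and $h\perp x_0$ with
$$\|h\|\le R,\qquad(v,x_0+h)\in\mathcal C,\qquad\big\|v-u-\|h\|\mathbf g\big\|\le\langle\mathbf g',h\rangle.\tag{5.10}$$

This event depends on $\mathbf g'$ only through $P^\perp\mathbf g'$. Its probability is thus unchanged under the law $\mathbb P_\gamma$ in which $\mathbf g'$ is shifted by $\gamma x_0$. Let $\mathcal E$ be the event that (5.10) is solvable and $\langle\mathbf g',x_0\rangle\ge\gamma$. Then $\mathbb P_\gamma[\mathcal E]\ge p/16$.

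Let $\mathcal B$ be the set of triples $(u,\mathbf g,\mathbf g')$ for which $\mathbb P_\gamma[\mathcal E\mid u,\mathbf g,\mathbf g']\ge p/32$ and the bound of Lemma 5.2(2) holds. Then $\mathbb P_\gamma[\mathcal B]\ge p/32-4/n\ge p/64$. By Lemma 5.2(1) and the Cauchy–Schwarz inequality,
$$\mathbb P[\mathcal B]\ge(p/64)^2/e.$$

Fix a triple in $\mathcal B$. For each of the finitely many $x_0$ for which $\mathcal E$ holds, choose a solution of (5.10). Average $v$, $x_0+h$ and $\|h\|$ under $\mathbb P_\gamma[\,\cdot\mid\mathcal E,u,\mathbf g,\mathbf g']$, and call the results $\bar v,\bar x,\bar r$. By convexity,
$$(\bar v,\bar x)\in\mathcal C,\qquad\bar r\in[0,R],\qquad\|\bar v-u-\bar r\mathbf g\|\le\langle\mathbf g',\bar x\rangle-\gamma.$$
The pair $(u,\mathbf g)$ is independent of $(x_0,\mathbf g')$. So Lemma 5.2(2) and the Cauchy–Schwarz inequality bound the norm of the average of $x_0$ by $13\gamma\sqrt{32/(pn)}\le\zeta$. Hence $\|\bar x\|\le\bar r+\zeta$, and
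$$\min_{r\in[0,R]}\Gamma_{r+\zeta}(u+r\mathbf g,\mathbf g')\le-\gamma\quad\text{on }\mathcal B.$$

The function being minimized and its mean are finite and convex on $(-\zeta,\infty)$, hence continuous on $[0,R]$. Since $r+\zeta\le3\sqrt\Lambda$, its variance is $\lesssim\Lambda$ by (5.6). Lemma 5.3 now yields a deterministic $r\in[0,R]$ with
$$\mathbb E\,\Gamma_{r+\zeta}(u+r\mathbf g,\mathbf g')\le-\gamma+C_3\sqrt\Lambda.\tag{5.11}$$

**(6) Comparison.** Apply Lemma 5.4 to each $u_i$, with $2\zeta$ in place of $\zeta$. By (2.1), its parameter $\omega$ is at least $\omega_t(y_i)/2$. For large $C$, we have $4C_0\zeta\le C\sqrt{\Lambda/n}$, and (5.3) gives
$$\sum_{i=1}^m\mathbb E\psi_i(g)^2\le4C_0\zeta^2\cdot\frac{2n}{pC}\le\frac{\gamma^2}4.$$
By (C3), the Lipschitz property and (5.11),
$$(r+\zeta)\,\phi\Big(1+\frac{\zeta}{r+\zeta}\Big)=\mathbb E\,\Gamma_{r+\zeta}\big((r+2\zeta)\mathbf g,\mathbf g'\big)\le-\frac\gamma2+C_3\sqrt\Lambda.$$
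On the other hand, $\zeta/(r+\zeta)\ge\zeta/(3\sqrt\Lambda)\ge n^{-1/2}$. By (5.9), the left-hand side is at least $-3C_2\sqrt\Lambda$. This is a contradiction once $\kappa>6C_2+2C_3$. ∎

*Proof of Lemma 5.1.* By exhaustion, assume that $\mathcal T$ is compact. With an independent $g_0\sim\mathcal N(0,1)$, consider the processes
$$\langle z,Gh\rangle+g_0\|h\|\qquad\text{and}\qquad\|h\|\langle\mathbf g,z\rangle-\langle\mathbf g',h\rangle,\qquad\|z\|=1.$$
The covariance of the first minus that of the second is $(\|h\|\|h'\|-\langle h,h'\rangle)(1-\langle z,z'\rangle)$. This is non-negative and vanishes for $h=h'$. Subtract $\langle z,b\rangle$ from both processes. Gordon's comparison theorem [12] states that $\min_{(h,b)}\max_z$ of the first then stochastically dominates that of the second. Thus
$$\mathbb P\Big[\min_{\mathcal T}\big(\|Gh-b\|+g_0\|h\|\big)\le0\Big]\le\mathbb P\Big[\min_{\mathcal T}\big(\big\|b-\|h\|\mathbf g\big\|-\langle\mathbf g',h\rangle\big)\le0\Big].$$
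The left event occurs whenever $Gh=b$ is solvable in $\mathcal T$ and $g_0\le0$. ∎

*Proof of Lemma 5.2.* (1) With an independent copy $x_0'$, the second moment is
$$\mathbb Ee^{\gamma^2\langle x_0,x_0'\rangle}=\Big(1+\frac{\cosh(\gamma^2/s)-1}{\ell}\Big)^s\le e^{\gamma^4/N}\le e.$$

(2) With probability at least $1-4/n$, the standard Gaussian vector $\mathbf g'-\gamma x_0$ has maximum norm at most $2\sqrt{\log n}$ and Euclidean norm at most $\sqrt{2n}$. Then $\|\mathbf g'\|_\infty\le\gamma$ and $\|\mathbf g'\|\le3\sqrt n$. In particular, $\theta_j:=\gamma g_j'/\sqrt s$ lies in $[-1,1]$.

Given $\mathbf g'$, the blocks of $x_0$ are independent. Within a block, the value $\pm e_j/\sqrt s$ has probability $e^{\pm\theta_j}/\sum_k2\cosh\theta_k$, and the denominator is at least $2\ell$. The second moment matrix of each block is therefore diagonal with entries at most $2/N$. So the conditional covariance of $x_0$ has operator norm at most $4/n$.

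The $j$-th entry of the conditional mean has modulus at most $|\sinh\theta_j|/(\ell\sqrt s)\le2\gamma|g_j'|/N$. The mean thus has norm at most $12\gamma/\sqrt n$, and $4+144\gamma^2\le169\gamma^2$. ∎

*Proof of Lemma 5.3.* Assume $\min\mathbb EX=\mathbb EX(r_*)=0$. Let $[r_-,r_+]=\{\mathbb EX\le2a\}$, with midpoint $r_0$. With probability at least $1-4\sigma^2/a^2$, we have $|X-\mathbb EX|\le a$ at $r_-,r_+,r_0,r_*$.

On this event, $X\le3a$ on $[r_-,r_+]$, so $X(r)\ge2X(r_0)-X(2r_0-r)\ge-5a$ there. If $r_+<R$, then $\mathbb EX(r_+)=2a$. Hence $X(r_+)\ge a\ge X(r_*)$, and convexity gives $X\ge a$ on $[r_+,R]$. The interval $[0,r_-]$ is treated in the same way. ∎

*Proof of Lemma 5.4.* Define $T\ge0$ by $\omega=130\,\zeta T^3$. It suffices to bound $\mathbb E\psi(g)^2$ by a numerical multiple of $\zeta^2e^{-T^2/8}$. If $T<1$, take $\psi(g)=\zeta g$ and use (C2). Now let $T\ge1$.

*Case $r\le\zeta T^2$.* Take $\psi(g)=(r+\zeta)g1_{|g|>T}$. By (5.1), $\mathbb E\psi(g)^2\le12\zeta^2T^4e^{-T^2/4}$. The variable $W=(r+\zeta)g-\psi(g)$ is centered, and $|W|\le2\zeta T^3\le\frac12\mathbb E|U|$. Both values of $\mathbb E[U\mid1_{U>0}]$ have modulus at least $\frac12\mathbb E|U|$. So (C1) and (C2) give $W\preceq U\preceq U+rg$.

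*Case $r>\zeta T^2$.* Take $\psi(g)=\zeta g1_{|g|>T}$, so that $\mathbb E\psi(g)^2\le3\zeta^2e^{-T^2/4}$. Put $\eta=\zeta/r<T^{-2}$ and $\Psi(a)=\mathbb E(g-a)_+$. Then $\Psi''=\varphi$, the Gaussian density. By (C4), we must show that
$$D_1:=\mathbb E\big(g+\eta g1_{|g|\le T}-a\big)_+-\Psi(a)\ \le\ D_2:=\mathbb E\,\Psi(a-U/r)-\Psi(a).$$
It suffices to treat $a\ge0$. Indeed, all variables are centered, and the case $a<0$ follows by replacing $U$ with $-U$.

If $a\ge(1+\eta)T$, then $D_1=0\le D_2$. Otherwise, put $a'=a/(1+\eta)<T$. Since $\eta T^2<1$,
$$D_1\le\eta\,\mathbb E[g1_{g>a'}]=\eta\,\varphi(a')\le e^{3/2}\eta\,\varphi(a)\le5\eta\,\varphi(a).$$
As $a\le2T$, we have $\varphi\ge\varphi(a)/13$ on $[a-1/T,a+1/T]$. Taylor's formula gives, for all $w\in\mathbb R$,
$$\Psi(a-w)-\Psi(a)+w\Psi'(a)\ge\frac{\varphi(a)}{26}\min\{w^2,|w|/T\}.$$
Insert $w=U/r$ and use $\mathbb EU=0$ and $r\le R$. This yields $D_2\ge\varphi(a)\,\omega/(26rT)\ge5\eta\,\varphi(a)$. ∎

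### 5.3 Proof of Theorem 2.4

Put $u=Ax_0$ and
$$I=\{i:y_i\in Y_0\},\quad J=\{i:y_i\in Y_1\},\quad k=|I|,\quad d=\beta\sum_{i\in J}a_i,\quad d_0=\langle d,x_0\rangle.$$
In this proof, "with high probability" means with probability at least $1-p/10$. We choose $c$ first, then a constant $c'\le1$, and finally $C'$.

**(1) Probabilistic estimates.** For large $C'$, both $|I|$ and $|J|$ are within a factor $2$ of their means with high probability. Condition on such sets $I,J$. The $u_i$ remain independent. They have the law of $g$ given $y\in Y_0$ for $i\in I$, and given $y\in Y_1$ for $i\in J$. The vectors $P^\perp a_i$ are standard Gaussian in $x_0^\perp$ and independent of $u$.

The vectors $b_i=\operatorname{sign}(u_i)P^\perp a_i$ are again independent standard Gaussians. By symmetrization and contraction [13],
$$\mathbb E\sup_{h\perp x_0,\ \|h\|\le1}\ \sum_{i\in I}\Big(\frac{\|h\|}{\sqrt{2\pi}}-\langle b_i,h\rangle_+\Big)\le2\sqrt{kn}.$$
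Since $k\ge C'n/2$, Markov's inequality gives, with high probability, for all $h\perp x_0$,
$$\sum_{i\in I}\langle b_i,h\rangle_+\ge\tfrac k4\|h\|,\qquad\text{and hence}\qquad\sum_{i\in I}|\langle a_i,h\rangle|\ge\tfrac k2\|h\|.\tag{5.12}$$

We have $\mathbb E\|P^\perp d\|^2\le8c^2k^2$ and, by (M2), $\mathbb Ed_0^2\le64c^2k^2M^2/n$. For small $c$, with high probability,
$$\|P^\perp d\|\le k/5,\qquad|d_0|\le kM/\sqrt n.\tag{5.13}$$

Each $u_i$, $i\in J$, lies in any interval of length $M$ with probability at most $\frac12$. By the Kolmogorov–Rogozin inequality [15], their sum lies in any such interval with probability $O(|J|^{-1/2})$. Hence, for any given variable $Z$ independent of $(u_i)_{i\in J}$,
$$\mathbb P\big[|d_0-Z|\le\eta\beta M\sqrt{|J|}\big]=O(\eta+|J|^{-1/2}).$$
For small $c'$ and large $C'$, with high probability,
$$|d_0-Z|\ge c'kM/\sqrt n.\tag{5.14}$$

**(2) The loss (2.4).** After rescaling $x$, we minimize
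$$\Phi(x)=\sum_{i\in I}H(\langle a_i,x\rangle)-\langle d,x\rangle\quad\text{over }\|x\|\le4/t.$$
Let $\Omega=\sum_{i\in I}\min\{u_i^2/t,|u_i|\}$. Its mean is at most $kM/(C'\sqrt n)$, so with high probability $\Omega\le c'kM/(4\sqrt n)\le kt$. In particular, $\sum_{i\in I}|u_i|\le kt+\Omega\le2kt$. From $H(v)\ge|v|-\frac12$, (5.12) and (5.13), we obtain
$$\Phi(\lambda x_0+h)\ge\tfrac k4\|h\|-\tfrac k2-3kt|\lambda|\qquad(h\perp x_0).\tag{5.15}$$

Since $\Phi(0)=0$, the function $\Phi$ has a minimizer $h_0$ of least norm on $x_0^\perp$, and $\|h_0\|\le2$. Set $h_0=0$ on outcomes where no minimizer exists. Then $h_0$ depends only on the vectors $P^\perp a_i$. Optimality gives
$$\nabla\Phi(h_0)=Dx_0,\qquad D=\sum_{i\in I}H'(\langle a_i,h_0\rangle)\,u_i-d_0.$$
By (5.14), with high probability $|D|\ge c'kM/\sqrt n\ge4\Omega$.

The point $x_1=h_0-\operatorname{sign}(D)\,x_0/t$ is feasible. Since $H(a+w)-H(a)-H'(a)w\le2\min\{w^2,|w|\}$,
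$$\Phi(x_1)\le\Phi(h_0)-\frac{|D|-2\Omega}t\le\Phi(h_0)-\frac{|D|}{2t}.$$
Let $\hat x=\lambda x_0+h$ be any minimizer. Convexity gives $\Phi(\hat x)\ge\Phi(h_0)+D\lambda$, so $|\lambda|\ge1/(2t)$. From $\Phi(\hat x)\le0$ and (5.15), we get $\|h\|\le2+12t|\lambda|$. Thus $\operatorname{err}(\hat x)\le16t$.

**(3) The loss (2.5).** Now the objective is
$$\Phi(x)=\sum_{i\in I}\big(|\langle a_i,x\rangle|-y_i\big)_+-\langle d,x\rangle.$$
Put $\alpha=M/(C'\sqrt n)$. Use (5.14) with $Z=0$ and $C'>1/c'$ to get $|d_0|>k\alpha$. The estimates (5.12) and (5.13) are unchanged when $x_0$ is replaced by $-x_0$, so we may assume $d_0>k\alpha$.

Every $x\in B_2^n$ has the form $(1-\theta)x_0+h$ with $\theta\ge0$ and $h\perp x_0$. For $i\in I$,
$$|\langle a_i,x\rangle|-y_i\ge\langle b_i,h\rangle-\theta y_i\ge\langle b_i,h\rangle-\theta\alpha.$$
Therefore, by (5.12) and (5.13),
$$\Phi(x)-\Phi(x_0)\ge\Big(\frac k4-\frac k5\Big)\|h\|+\theta\,(d_0-k\alpha).$$
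The right-hand side is positive unless $x=x_0$. ∎
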